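# How Far Ahead Must a Kidney Chain Look? Sharp Thresholds for Lookahead in Random Exchange Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transplant chain is built one irreversible step at a time. We ask what can be achieved when compatibilities are known only $k$ transplants ahead. Our model is a random exchange graph with $h$ highly sensitized pairs, compatibility probability $p$, no reneging, and $1\le t\le p^{-\alpha}$ altruistic donors, where $\alpha<1$ is fixed. For every fixed $k$, as $p\to0$, the best bound on the expected number of unmatched patients that holds for all pool sizes is asymptotic to
$$h_k=\frac1p\left(\frac{\log(1/(tp))}{\gamma_k}\right)^{1/k},$$
where $\gamma_k$ is the value of an explicit variational problem. The case $k=1$ corresponds to the random walk of Ding, Ge, He, and Ryan. A memoryless rule attains the bound, and unlimited memory and computation cannot improve it. For $k\ge2$, the pool size $h_k$ is also an all-or-nothing threshold. Slightly below it every policy matches a vanishing fraction of the pool, and slightly above it a polynomial-time policy matches almost everyone. With one altruistic donor and constant mean degree $d=hp>1$, the depth needed for a chain of linear expected length is $(1+o(1))\log\log h/\log d$.

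**Keywords:** kidney exchange • random graph • long chains • lookahead • large deviations

## 1. Introduction

A kidney exchange brings together patients whose willing donors are incompatible with them. A nondirected donor (NDD) can start a chain in which each recipient's donor gives to the next patient. Chains matter most for highly sensitized patients, who can accept few kidneys (Ashlagi et al. 2012). They are also fragile. A transplant cannot be undone, so a chain that reaches a donor with no compatible recipient is over. An exchange can protect a chain by screening the donors that lie ahead of it. This paper asks how far ahead the screening must go.

Ding et al. (2018) analyze chains that have no such protection. Their procedure passes each kidney to a random compatible patient, which keeps the unmatched part of the graph random. With compatibility probability $p$ and no reneging, they show that it leaves $O(p^{-1}\log(1/p))$ highly sensitized patients unmatched, whatever the size of the pool. In their simulations, an integer program that sees the whole graph leaves substantially fewer.

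Later theory also treats these two extremes of information. In the dynamic model with only highly sensitized patients, extending a chain blindly gives waiting times of order $p^{-1}\log(1/p)$ (Ashlagi et al. 2019, Blum and Mansour 2020). With the whole graph in view, order $1/p$ is attainable (Anderson et al. 2017), even in linear time (Blum and Mansour 2020). In the static model with full information, a path of linear length exists once the mean degree exceeds one (Ajtai et al. 1981). Krivelevich et al. (2013) and Anastos and Frieze (2020) estimate the longest directed cycle for large mean degree, and Bai et al. (2027) prove that the undirected problem has a scaling limit at every mean degree.

Restricted information has been studied in other forms. Ferber et al. (2017) count the edge queries needed to find a long path, without requiring irreversible steps. Borgs et al. (2012) study algorithms that see only a neighborhood of the nodes already chosen, and Aldous (1992) studies greedy search on a randomly weighted tree. We know of no earlier result that determines the value of a given lookahead depth for a chain.

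We determine this value for every fixed depth, including the leading constant. Our results concern static pools of highly sensitized pairs, matched by chains, without reneging. With one NDD and $p\to0$, depth $k$ reduces the best guarantee over all pool sizes from $p^{-1}\log(1/p)$ to
$$(1+o(1))\,p^{-1}\bigl(\log(1/p)/\gamma_k\bigr)^{1/k}.$$
Additional NDDs only change the argument of the logarithm. For small $p$, therefore, one NDD at depth two has a better guarantee than $p^{-0.99}$ NDDs at depth one. For $k\ge2$ the same expression is a sharp threshold on pool size, separating almost no transplants from almost complete clearing (Theorem 1). At constant mean degree $d>1$, a depth of order $\log\log h$ is necessary for a linear chain from one NDD. A depth of that order also suffices, given unlimited computation, to match asymptotically the full-information optimum at any smaller mean degree (Theorem 3).

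A chain with lookahead fails only when all its visible options deteriorate together. We identify the most likely way for this to happen: out-degrees shrink generation by generation, equally in all branches. Such a trap defeats every policy. To show that uneven traps are no more dangerous, we score each candidate by averaging a potential along a random walk that starts there. The transition probabilities of that walk exactly cancel the weights in the variational problem.

Several ingredients are borrowed. The use of unexamined arcs to keep the residual graph random comes from Ding et al. (2018). Node potentials were used in kidney exchange by Dickerson et al. (2012). Our potential is a discounted analogue of the quasipotential of large deviations theory (Freidlin and Wentzell 1984). The depth-first search lemma and the method of joining path segments are credited where they appear.

Section 2 sets out the model and the main theorem. Sections 3 and 4 analyze the two phases of our procedure. Section 5 proves the bound for arbitrary policies. Section 6 treats sparse pools, and Section 7 lists open questions.

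## 2. Analytical Framework

### 2.1. Random Graph Model

We use the highly sensitized part of the model of Ding et al. (2018). The graph $G$ has $h$ labeled patient-donor nodes, called *H-nodes*, and $t$ NDDs. Each arc from a node to a different H-node is present independently with probability $p$. No arc enters an NDD. We write
$$d=hp,\qquad \Lambda=\log(1/p).$$
Logarithms are natural.

Each NDD starts a chain, whose last node is its *tail*. A *move* extends one chain from its tail to an unmatched out-neighbor. That node becomes matched and is the new tail. Moves are irreversible.

### 2.2. Policies with Lookahead

To *screen* a node is to reveal all arcs leaving it. Under lookahead depth $k$, a node is screened as soon as it can be reached from a tail by at most $k-1$ arcs through unmatched nodes. Thus every possible sequence of $k$ further transplants is visible.

A *depth-$k$ policy* chooses its moves using everything revealed so far. It may randomize, interleave its chains, and use unlimited computation. It is *memoryless* if each decision depends only on the set of unmatched nodes, the tail being extended, and the arcs leaving nodes currently within distance $k-1$ of that tail. The random walk is a memoryless depth-one policy.

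Let $u_k(h)$ be the minimum expected number of unmatched H-nodes over all depth-$k$ policies.

### 2.3. The Threshold

Let $I(x)=x\log x-x+1$ on $[0,1]$. This function decreases continuously from $I(0)=1$ to $I(1)=0$. If $X$ is binomial with mean at least $D$, the Chernoff bound gives
$$\Pr(X\le xD)\le e^{-DI(x)}.\tag{1}$$
For $x_1,\dots,x_n\in[0,1]$, put $x_j=1$ for $j\le0$, and define
$$c_j=x_{j-k+1}\cdots x_{j-1}\,I(x_j),\qquad \gamma_k=\inf\Bigl\{\sum_{j=1}^n c_j:\ n\ge1,\ x_n=0\Bigr\}.\tag{2}$$
One can read $x_j$ as the ratio of actual to expected out-degree in the $j$th generation of a trap. The product in $c_j$ measures how many nodes of that generation are screened.

We have $\gamma_1=1$, and the sequence $(0.88,0.54,0.16,0)$ shows that $\gamma_2<0.575$.

**Lemma 1.** *For every $k$, we have $1/(16k)\le\gamma_k\le1$.*

**Proof.** The sequence $(0)$ has cost $1$. For the lower bound, let $j$ be the first index with $x_{j-k+1}\cdots x_j\le1/4$. For $i\le j$ we have $c_i\ge I(x_i)/4\ge(1-\sqrt{x_i})^2/4$. Also,
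$$\sum_{i=j-k+1}^j(1-\sqrt{x_i})\ge1-\prod_{i=j-k+1}^j\sqrt{x_i}\ge\tfrac12 .$$
The Cauchy–Schwarz inequality completes the proof. □

Define
$$h_k=\frac1p\left(\frac{\log(1/(tp))}{\gamma_k}\right)^{1/k}.$$

**Theorem 1.** *Fix $k\ge1$, $\alpha\in[0,1)$, and $\varepsilon\in(0,1)$. The following hold for all sufficiently small $p$ and all $1\le t\le p^{-\alpha}$.*

(a) *For every $h$, a memoryless polynomial-time depth-$k$ policy leaves at most $(1+\varepsilon)h_k$ H-nodes unmatched in expectation.*

(b) *If $h\le(1-\varepsilon)h_k$, every depth-$k$ policy matches at most $p^{-1+\varepsilon(1-\alpha)/2}$ H-nodes in expectation.*

(c) *If $k\ge2$ and $h\ge(1+\varepsilon)h_k$, a polynomial-time depth-$k$ policy leaves at most $21p^{-1}\log\log(1/p)$ H-nodes unmatched in expectation.*

*Consequently, $\sup_h u_k(h)=(1+o(1))h_k$ as $p\to0$.*

Part (a) uses only Phase 1 of our procedure, which we call the *guarded walk*. Part (c) interrupts this walk and adds a second phase that uses memory.

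## 3. Analysis of Phase 1

For $k=1$, part (a) follows from the death process of Ding et al. (2018). While $i$ H-nodes remain, the random walk loses a geometric number of NDDs with mean $(1-p)^i/(1-(1-p)^i)$. By Markov's inequality, the final number $Y$ of unmatched nodes satisfies $\Pr(Y>n)\le2(1-p)^n/(tp)$ for $n\ge1/p$. Summing gives $\mathbb E Y\le\lceil h_1\rceil+2/p$.

In the rest of this section and in Section 4, $k\ge2$ and $\gamma=\gamma_k$. We may assume $h\ge(1+\varepsilon)h_k$, since otherwise part (a) is trivial. Choose $\eta\in(0,\gamma/4)$ and then $a\in(0,1/4)$ so small that
$$(1-2\eta)(\gamma-4\eta)(1+\varepsilon/2)^k>(1+\eta)\gamma,\qquad I(2a)\ge1-\eta.\tag{3}$$

### 3.1. A Potential Function

Call a sequence $x_1,\dots,x_n$ *admissible* if its entries lie in $\{0\}\cup[a,1]$ and its zeros, if any, form a final block of length at most $k-1$. Its *state* is $(x_{n-k+2},\dots,x_n)$, again with $x_j=1$ for $j\le0$. For $\beta\in(0,1)$ and a state $s$, let
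$$U(s)=\inf\sum_{j=1}^n\beta^{n-j}c_j,$$
where the infimum is over admissible sequences with state $s$.

**Lemma 2.** *There is a $\beta\in(0,1)$ for which the following hold.*

(a) $U(s)\le\sum_i I(s_i)$.

(b) *If $(s_1,\dots,s_k)$ is admissible, then*
$$U(s_2,\dots,s_k)\le\beta U(s_1,\dots,s_{k-1})+s_1\cdots s_{k-1}I(s_k).$$

(c) $U(0,\dots,0)\ge\gamma-\eta$.

**Proof.** For (a), use the sequence $s$ itself. For (b), append $s_k$ to any admissible sequence with state $(s_1,\dots,s_{k-1})$. The result is admissible because $s_1>0$.

For (c), choose an integer $Q$ so large that any $k-1$ numbers in $[0,1]$ with $\sum I(x_i)\le2a^{1-k}/Q$ have product at least $1-\eta/2$. Then choose $\beta$ with $\beta^{(Q+1)k}\ge1-\eta/2$.

Take an admissible sequence with state $(0,\dots,0)$, and let $n'$ be the index of its first zero. Since $\gamma\le1$, we may assume that its discounted cost is at most $1$. On the window $n'-Q(k-1)\le j\le n'$, every discount factor is at least $1-\eta/2$. Hence $\sum c_j\le2$ on this window, where $c_j=0$ for $j\le0$.

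On the window we also have $c_j\ge a^{k-1}I(x_j)$. So one of the $Q$ blocks of length $k-1$ preceding $n'$ has product at least $1-\eta/2$. The entries after this block, up to $n'$, form a competitor in (2). Each of their original terms $c_j$ is at least $1-\eta/2$ times the corresponding term of the competitor. The discounted cost is therefore at least $(1-\eta/2)^2\gamma\ge\gamma-\eta$. □

### 3.2. The Guarded Walk

Set aside a fixed *reserve* $R$ of $\lceil(1+\varepsilon/2)h_k\rceil$ H-nodes, and call the other H-nodes *ordinary*. Put $D=\lfloor(|R|-1)p\rfloor$, so that $D^k=\Theta(\Lambda)$.

The *list* $\mathcal L(u)$ of a node $u$ consists of its $D$ lowest-labeled out-neighbors in $R$, or all of them if there are fewer. Lists never change. At a given time, the *children* of $u$ are the unmatched members of $\mathcal L(u)$, provided there are at least $aD$ of them. Otherwise $u$ has no children. Let $x(u)$ be the number of children divided by $D$.

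Starting from $u_0=u$, let $u_{i+1}$ be a uniformly random child of $u_i$. If this descent reaches a childless node, take all later values $x(u_i)$ to be $0$. The *score* of $u$ is
$$\Phi(u)=\mathbb E\,U\bigl(x(u_0),\dots,x(u_{k-2})\bigr),$$
where the expectation is over the descent only. A node is *safe* if its score is at most $\eta$.

***Phase* 1.** Use the NDDs one after another. At the current tail $v$, proceed as follows.

1. If more than $\lceil3\Lambda/p\rceil$ ordinary nodes are unmatched, move to the lowest-labeled unmatched ordinary out-neighbor of $v$. If there is none, stop altogether.
2. Otherwise, if $v$ has a safe unmatched ordinary out-neighbor, move to the lowest-labeled one.
3. Otherwise, declare an *emergency* at $v$ and move to a child of minimum score. If $v$ has no child, close the chain and take the next NDD.

These decisions use only arcs leaving nodes within distance $k-1$ of $v$, so the rule is a memoryless depth-$k$ policy. Only multiples of $1/D$ occur as arguments of $U$. We restrict admissible sequences to such entries, which leaves the proof of Lemma 2 unchanged. Then $U$ is the value function of a discounted problem on at most $(D+1)^{k-1}$ states, and the rule runs in polynomial time.

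Step 1 gets stuck with exactly $i$ ordinary nodes unmatched with probability at most $(1-p)^i$. Its failures therefore contribute at most
$$\sum_{i>3\Lambda/p}(i+|R|)(1-p)^i=o(1)$$
to the expected number of unmatched nodes. A successful run of Step 1 examines only arcs leaving nodes that have since donated. The residual graph thus has the original law, with the current tail acting as an NDD. From now on we may assume that Step 1 is over and
$$(1+\varepsilon)h_k\le h\le4\Lambda/p.\tag{4}$$

The next inequality is the central step.

**Lemma 3.** *If $v$ has a child, then*
$$\min_{w\text{ child of }v}\Phi(w)\le\beta\Phi(v)+\xi(v),\qquad \xi(v)=D^{1-k}\sum I\bigl(x(u_{k-1})\bigr),$$
*where the sum is over sequences $v=u_0,\dots,u_{k-1}$ in which each node is a child of the preceding one.*

**Proof.** Run the random descent from $v$. Apply Lemma 2(b) to $(x(u_0),\dots,x(u_{k-1}))$ and take expectations. The left side becomes the average score of the children of $v$, and the first term on the right becomes $\beta\Phi(v)$.

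In the last term, a descent that ends early contributes zero. A given full descent has probability $1/(D^{k-1}x(u_0)\cdots x(u_{k-2}))$. This cancels the weight $x(u_0)\cdots x(u_{k-2})$, leaving $\xi(v)$. □

### 3.3. Survival of the Walk

Let $\omega$ be the modulus of continuity of $I$. Choose $\delta\in(0,a^2]$ and an integer $j_0\ge1$ with
$$\sqrt\delta+\omega(\sqrt\delta)\le(1-\beta)\eta,\qquad \frac{\beta^{j_0}}{1-\beta}\le\eta.\tag{5}$$
Define $J(y)=I(y)$ for $y\ge2a$, and $J(y)=1$ for $y<2a$. By (1) and (3), $\Pr\bigl(J(|\mathcal L(u)|/D)\ge s\bigr)\le e^{-(1-\eta)Ds}$ for all $s>0$. Integrating,
$$\mathbb E\exp\bigl((1-2\eta)D\,J(|\mathcal L(u)|/D)\bigr)\le1/\eta.\tag{6}$$

A *list walk* is a sequence of nodes, each in the list of the preceding one. Its length is its number of arcs. A node is *tangled* if two distinct list walks from it, of lengths between $0$ and $j_0+k$, have the same endpoint. Let
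$$\xi^0(v)=D^{1-k}\sum J(|\mathcal L(u)|/D),$$
summed over list walks of length $k-1$ from $v$, with $u$ the endpoint. Note that $\xi^0(v)\le1$. A list walk with at most $j_0$ nodes is *dangerous* if its first node is untangled and the values of $\xi^0$ along it sum to at least $\gamma-4\eta$. These notions depend only on the arcs into $R$.

Put $\sigma=\sqrt D/p$. We follow the walk until the first time $\tau$ at which either all chains are closed or fewer than $\sigma$ safe ordinary nodes remain unmatched. Let $\mathcal E$ be the set of nodes at which an emergency occurs by then. Call a quantity *negligible* if it is $O(\Lambda^{-C})$ for every constant $C$, uniformly in $h$ and $t$.

**Lemma 4.** *Except with negligible probability, all of the following hold up to time $\tau$.*

(a) *No node of $\mathcal E$ is tangled.*

(b) *For every $v$, at most $\delta D^k$ endpoints of list walks of length $k$ from $v$ are matched.*

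(c) *At most $1/p$ ordinary nodes, and fewer than $t/2$ NDDs, are ever unsafe.*

(d) *There are fewer than $t/2$ dangerous list walks.*

**Proof.** Condition on the set $\mathcal G$ of all arcs into $R$. The safe nodes are determined by $\mathcal G$ and the walk so far. Arcs from the current tail to ordinary nodes have played no part in earlier decisions. Before time $\tau$, an emergency therefore has conditional probability at most $\pi=e^{-\sqrt D}$, which is negligible. Each node acts as the tail at most once, so for every set $A$ determined by $\mathcal G$,
$$\Pr(A\subseteq\mathcal E\mid\mathcal G)\le\pi^{|A|}.\tag{7}$$
Each matched reserve node has its own predecessor in $\mathcal E$.

By (4), in-degrees have mean at most $5\Lambda$. Except with probability at most $h(5e/\Lambda)^{\Lambda^2}$, every reserve node has in-degree at most $\Lambda^2$. We discard the exceptional event, which is negligible and determined by $\mathcal G$. Write $B=\sum_{j\le j_0+k}D^j=\Lambda^{O(1)}$.

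(a) Expose lists in breadth-first order from a given node. At most $B$ lists are exposed, and each contains an already reached node with probability at most $Bp$. The expected number of tangled nodes is thus at most $(h+t)B^2p=\Lambda^{O(1)}$. Now apply (7) to single nodes.

(b) Let $s=\lceil\delta D^k\rceil$. The endpoints in question have at most $D^k\Lambda^2$ in-neighbors in total. If (b) fails at $v$, at least $s$ of these lie in $\mathcal E$. By (7), this has probability at most
$$\binom{\lfloor D^k\Lambda^2\rfloor}{s}\pi^s\le\Bigl(\frac{e\Lambda^2\pi}{\delta}\Bigr)^s=\exp\bigl(-\Omega(\Lambda\sqrt D)\bigr).$$
The sum over the $h+t=e^{O(\Lambda)}$ choices of $v$ is negligible.

(c) Choose $y\in(a,1)$ with $(k-1)I(y)\le\eta$. By Lemma 2(a), a node $w\notin R$ stays safe under two conditions:

- every node within list distance $k-2$ of $w$ has a list of size at least $yD$;
- no member of these lists is matched.

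By (1) and (7), one of the conditions fails with probability at most $Be^{-DI(y)}+B\Lambda^2\pi$, which is negligible. Markov's inequality and (4) give both counts.

(d) Specify a list walk by its first node and its successive positions in the lists. There are at most $(h+t)j_0D^{j_0}$ specifications. For each one, expose lists in breadth-first order from the first node, stopping if a node is reached twice.

Until then, each exposed list is independent of the earlier ones, and we know before exposing it whether it enters the sum of the values $\xi^0$. At most $j_0D^{k-1}$ lists enter, each once. By (6), the probability that the specification gives a dangerous walk is at most
$$\eta^{-j_0D^{k-1}}\exp\bigl(-(1-2\eta)(\gamma-4\eta)D^k\bigr)\le e^{o(\Lambda)}(tp)^{1+\eta}.$$
The inequality uses (3) and $\gamma D^k=(1+o(1))(1+\varepsilon/2)^k\log(1/(tp))$. The expected number of dangerous walks is therefore at most
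$$t\,(tp)^\eta e^{o(\Lambda)}\le t\,e^{-\eta(1-\alpha)\Lambda+o(\Lambda)}.$$
Markov's inequality proves (d). □

**Lemma 5.** *If conclusions* (a)–(d) *of Lemma 4 hold, then some chain is not closed at time $\tau$.*

**Proof.** Consider a chain that is closed by time $\tau$ and whose NDD is never unsafe. Let $v_0$ be its last node outside $R$, and let $v_1,\dots,v_n$ be the nodes that follow. All of $v_0,\dots,v_n$ lie in $\mathcal E$, so they are untangled.

Let $\varphi_i$ be the score of $v_i$ when it acts as the tail. Matching an ordinary node changes no score, so $\varphi_0\le\eta$. Since $v_n$ has no child, $\varphi_n\ge\gamma-\eta$ by Lemma 2(c). In particular, $n\ge1$.

Because $v_{i+1}$ is untangled, matching it does not change its own score. Lemma 3 therefore gives $\varphi_{i+1}\le\beta\varphi_i+\xi(v_i)$.

We next compare $\xi$ with $\xi^0$. The nodes at list distance $k-1$ from $v_i$ have disjoint lists. By Lemma 4(b), at most $\sqrt\delta D^{k-1}$ of these lists have more than $\sqrt\delta D$ matched members. Since $\sqrt\delta\le a$, each of the other nodes $u$ satisfies
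$$I(x(u))\le J(|\mathcal L(u)|/D)+\omega(\sqrt\delta).$$
By (5), it follows that $\xi(v_i)\le\xi^0(v_i)+(1-\beta)\eta$. Iterating the recursion and using (5) again,
$$\gamma-\eta\le\varphi_n\le2\eta+\sum_{j=1}^n\beta^{j-1}\xi^0(v_{n-j})\le3\eta+\sum_{j=1}^{\min(n,j_0)}\xi^0(v_{n-j}).$$
So the chain contains a dangerous list walk.

Chains are disjoint. If all $t$ were closed, Lemma 4(c) would yield more than $t/2$ dangerous walks, contradicting Lemma 4(d). □

**Proof of Theorem 1(a) for $k\ge2$.** Except with negligible probability, fewer than $\sigma$ safe ordinary nodes are unmatched at time $\tau$. At most $|R|+\sigma+1/p$ H-nodes are then unmatched. By (4), the exceptional event contributes $o(1/p)$ to the expectation. Since $\sigma+1/p=o(h_k)$, the total is at most $(1+\varepsilon)h_k$ for small $p$. □

## 4. Analysis of Phase 2

At depth one, every screened node is already on a chain. At depth two or more, a surviving chain also screens nodes that it passes by. Phase 2 uses this accumulated information.

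We need the following form of the depth-first search argument of Ben-Eliezer et al. (2012). Call a digraph *$m$-joined* if, for every ordered pair of disjoint sets of $m$ nodes, some arc leads from the first set to the second.

**Lemma 6.** *An $m$-joined digraph on $n$ nodes has a path missing at most $2m$ nodes. If $n>4m$, it has a cycle missing at most $4m$ nodes. Both can be found in polynomial time.*

**Proof.** Assume $n\ge m$, and run depth-first search until exactly $m$ nodes are finished. No arc leads from a finished node to an unvisited one, so fewer than $m$ nodes are unvisited. The stack is the required path. If $n>4m$, an arc from its last $m$ nodes to its first $m$ nodes closes the required cycle. □

Let $m=\lceil4p^{-1}\log\Lambda\rceil$, so that $m=o(h_k)$. After Step 1, run Phase 1 until a set $A$ of $m$ H-nodes have each acted as the tail. Let $v$ be the tail that is to act next.

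***Phase* 2.** Let $W$ be the set of unmatched out-neighbors of $A$. Find a cycle $C$ in $G[W]$ as in Lemma 6. Move from $v$ to an ordinary node of $C$, and continue until all of $C$ is matched. If any step is impossible, stop.

Since $k\ge2$, every node of $W$ has been screened. Phase 2 therefore uses only revealed arcs.

**Proof of Theorem 1(c).** We may again assume (4). Until the switch, at most $m+1$ H-nodes of this pool are matched. On the event of Lemma 4, at least $h-|R|-m-1-1/p\ge\sigma$ safe ordinary nodes remain unmatched throughout. By Lemma 5, the switch then takes place.

The graph on the H-nodes fails to be $m$-joined with probability at most
$$\binom hm^2(1-p)^{m^2}\le\Bigl(\Bigl(\frac{e\Lambda}{\log\Lambda}\Bigr)^2\Lambda^{-4}\Bigr)^m,$$
which is negligible. If it is $m$-joined, then $W$ misses fewer than $m$ unmatched nodes, and $C$ misses at most $5m$. In particular, $C$ contains at least $m$ ordinary nodes.

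The walk, the set $W$, and the cycle $C$ are all determined without reference to arcs from $v$ to ordinary nodes. Given that $C$ contains at least $m$ ordinary nodes, $v$ has an arc to none of them with probability at most $(1-p)^m\le\Lambda^{-4}$.

By (4), all failure events together contribute $o(1/p)$ to the expectation. The expected number of unmatched nodes is at most $5m+o(1/p)\le21p^{-1}\log\Lambda$. □

## 5. The Guarded Walk vs. Arbitrary Policies

We now show that no policy avoids the trap described by (2). The bound is uniform in the pool size and the number of NDDs.

**Theorem 2.** *For every $k\ge1$ and $\varepsilon>0$ there is a $d_0$ with the following property. For all $h$, $t$, and $p$ with $d=hp\ge d_0$, every depth-$k$ policy matches at most*
$$t\exp\bigl((\gamma_k+\varepsilon)d^k\bigr)$$
*H-nodes in expectation.*

**Proof.** Write $\gamma=\gamma_k$. Asymptotic notation refers to $d\to\infty$. We may assume $h>t\exp(\gamma d^k)$, since otherwise the bound is trivial. Put $M=h/d^{k+3}$. Then $p\to0$ and $t\le M$.

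Fix a sequence $x_1,\dots,x_n$ in (2) with cost less than $\gamma+\varepsilon/4$. Choose $\eta>0$ with $(1+\eta)^{k-1}(\gamma+\varepsilon/4)\le\gamma+\varepsilon/2$. In this proof, $D=\lceil(1+\eta)d\rceil$ and $B=1+D+\dots+D^k$.

Divide the run into *stages*: one initial stage for each NDD, followed by one for each move. A stage has a new tail, and it screens in breadth-first order the unscreened nodes that this tail brings into range.

A node is *discovered* once it is the head of a revealed arc. A later revealed arc into it is a *collision*. The other revealed arcs form the *discovery forest*. A node is *irregular* if its screening reveals a collision or more than $D$ arcs.

Truncate the run as soon as a screening raises the number of discovered nodes above $M$. In the truncated run, define:

- $N$, the number of stages begun;
- $X$, the total out-degree of the irregular nodes;
- $S$, the number of discovered nodes plus the number of screened NDDs.

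*Step 1: Irregular nodes are rare.* Each node counted by $S$ ends a revealed path of at most $k$ arcs from a node that has been a tail. Cut this path just after its last arc that leaves an irregular node, if there is one. What remains starts at one of at most $N+X$ nodes and uses only arcs leaving regular nodes. Hence $S\le B(N+X)$.

Given the past, each screening adds to $X$ an expected amount of at most
$$e^{-\Omega(d)}+Mp(1+d)=O(d^{-k-1}).$$
The two terms account for large out-degrees and for collisions. There are at most $S$ screenings, so $\mathbb EX\le O(1/d)(\mathbb EN+\mathbb EX)$. It follows that
$$\mathbb EX=O(\mathbb EN/d),\qquad \mathbb ES=O(d^k\,\mathbb EN).\tag{8}$$

*Step 2: Most stages are clean.* Call a node *bad* if it is irregular or is an out-neighbor of an irregular node. There are at most $2X$ bad nodes. A stage is *clean* if it ends without truncation and, at its end, no bad node lies within $k$ revealed arcs of its new tail.

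Suppose a stage ends without truncation and is not clean. A shortest revealed path from its tail to a bad node uses only arcs leaving regular nodes, so it lies in the discovery forest. Each bad node ends at most $k+1$ forest paths of length at most $k$. Thus the number $N_c$ of clean stages satisfies
$$N\le1+N_c+2(k+1)X.\tag{9}$$

Let $v$ be the tail of a clean stage. Every other node within $k$ revealed arcs of $v$ has exactly one revealed incoming arc. Together with $v$, these nodes form a tree with out-degrees at most $D$, which revealed paths can enter only at $v$. Since $v$ has not donated, no other node of the tree has been a tail. Hence all these other nodes are unmatched, and those at depth $k$ are unscreened.

*Step 3: A trap can follow any clean stage.* Put $q=\exp(-(\gamma+3\varepsilon/4)d^k)$, and condition on the history through a clean stage with tail $v$. We claim that, with probability at least $q/2$, the chain of $v$ makes fewer than $n+k$ further moves in the truncated run.

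Let $Z$ be the growing set of revealed descendants of $v$. Say that *interference* occurs if the screening of a node outside $Z$ reveals an arc into $Z$. Put $y_j=\lceil x_jd\rceil$ for $1\le j\le n$, and $y_j=D$ for $j\le0$.

Define a modified law $\mathbb Q$ for the rest of the truncated run. Until interference, whenever a node of $Z$ at depth $k-1+j$ is screened, with $1\le j\le n$, give it exactly $y_j$ out-neighbors chosen uniformly among the undiscovered nodes. All other screenings keep their original law.

Under $\mathbb Q$ and until interference, $Z$ is a tree that no other chain can see or enter. Its depth is less than $n+k$, because $y_n=0$. The $j$th further move of the chain causes at most $y_{j-k+1}\cdots y_{j-1}$ modified screenings, all at depth $k-1+j$. In particular, $|Z|\le(n+1)B$. The truncated run has at most $M+t\le2M$ screenings, so
$$\mathbb Q(\text{interference})\le2M(n+1)Bp=O(d^{-2}).$$

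For a modified screening with parameter $y_j$, the ratio of the original probability to the $\mathbb Q$-probability is at least
$$\binom{\lceil h-M\rceil}{y_j}p^{y_j}(1-p)^h=\exp\bigl(-dI(x_j)-o(d)\bigr),$$
by Stirling's formula. On any run possible under $\mathbb Q$, the product of these ratios is at least
$$\exp\Bigl(-(1+\eta)^{k-1}d^k\sum_jc_j-o(d^k)\Bigr)\ge q.$$
Runs without interference have $\mathbb Q$-probability at least $1/2$, which proves the claim.

*Step 4: Counting.* Each chain has at most $n+k$ stages after which it makes fewer than $n+k$ further moves. Step 3 therefore gives $\mathbb EN_c\le2t(n+k)/q$. By (8) and (9), $\mathbb EN=O(t/q)$.

The original policy matches at most $N$ nodes unless truncation occurs, and truncation has probability at most $\mathbb ES/M$. The expected number matched is thus at most
$$\mathbb EN+h\,\mathbb ES/M=O(d^{2k+3}t/q).$$
For large $d$, this is at most $t\exp((\gamma+\varepsilon)d^k)$. □

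**Proof of Theorem 1(b).** A policy for a smaller pool can be run in a larger pool by ignoring the extra nodes. So we may take $h=\lfloor(1-\varepsilon)h_k\rfloor$. Then $d\to\infty$ and $\gamma_kd^k\le(1-\varepsilon)\log(1/(tp))$. Theorem 2, applied with $\gamma_k\varepsilon/2$ in place of $\varepsilon$, bounds the expected number matched by
$$t\,(tp)^{-1+\varepsilon/2}\le p^{-1+\varepsilon(1-\alpha)/2}.$$
This is $o(h_k)$. Since $\varepsilon$ is arbitrary, parts (a) and (b) give $\sup_hu_k(h)=(1+o(1))h_k$. □

**Remark 1.** Theorem 2 remains valid under independent reneging, which a policy can simulate with its own coins. It also covers chains that may pass through $\ell$ low-sensitization nodes, with $t$ replaced by $t+\ell$. To see this, treat those nodes as NDDs and generate the arcs into them by coin flips. Every node screened by the original policy is then screened in the simulation.

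## 6. Sparse Pools

We now keep the mean degree constant, as in Ashlagi et al. (2012), and let the depth grow with the pool. Take $t=1$ and $p=d/h$. Let $\mathrm{OPT}(h,d)$ be the expected length of a longest chain in $G$. For $d>1$, this is of order $h$. Indeed, the H-nodes contain a path of linear length with high probability (Ajtai et al. 1981), and the NDD has an arc into its first half with probability bounded away from zero.

**Theorem 3.** *Fix $d>1$, let $t=1$ and $p=d/h$, and let $h\to\infty$ with $k=k(h)$.*

(a) *If $d^k=o(\log h)$, every depth-$k$ policy matches at most $h^{o(1)}$ nodes with probability $1-o(1)$.*

(b) *Fix $\varepsilon>0$ and $d'\in(1,d)$. If $k\ge(1+\varepsilon)\log\log h/\log d$, some depth-$k$ policy, with no bound on its running time, matches at least $\mathrm{OPT}(h,d')-o(h)$ nodes in expectation.*

**Proof of (a).** Let $T_j$ be the total size of generations $0,\dots,j$ of a branching process with $\mathrm{Bin}(h,p)$ offspring. We first show that
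$$\mathbb E\exp(cT_k/d^k)\le e\tag{10}$$
for some $c=c(d)>0$. Put $s=c/d^k$ and $f_j=\log\mathbb Ee^{sT_j}$. Then $f_0=s$, and $f_{j+1}\le s+df_j(1+f_j)$ as long as $f_j\le1$. Consequently,
$$f_j\le sd^j\,\frac d{d-1}\exp\Bigl(\sum_{i<j}f_i\Bigr).$$
For small $c$, induction gives $f_j\le2sd^{j+1}/(d-1)\le1$ for all $j\le k$. This proves (10).

Let $N=\lceil\exp\sqrt{d^k\log h}\,\rceil=h^{o(1)}$. Given that a particular chain of $N$ transplants is present, the number of nodes within distance $k$ of it is dominated by a sum of $N+1$ independent copies of $T_k$. By (10), the expected number of such chains with more than $CNd^k$ nodes within distance $k$ is at most $d^Ne^{N+1-cCN}$. This is $o(1)$ for a large constant $C$.

With probability $1-o(1)$, no screening begun with at most $h^{1/3}$ discovered nodes reveals a collision. Suppose that both of these likely events hold and that the policy makes $N$ moves. Then the revealed graph is a tree throughout these moves.

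After each move, the nodes to be screened are exactly those at depth $k-1$ below the new tail, and their number is known in advance. These numbers sum to at most $CNd^k$. So for at least $N/2-k$ of the first $N-k$ moves, the number is at most $2Cd^k$.

After any such move, with conditional probability at least $q=\exp(-4Cd^{k+1})$, none of the newly screened nodes has an outgoing arc. That outcome ends the chain within $k-1$ further moves. Hence the policy makes $N$ moves with probability at most $(1-q)^{N/2-k}+o(1)$. This tends to zero because $qN\to\infty$. □

**Proof of (b).** Put $\kappa=\lceil(1+\varepsilon/2)\log\log h/\log d\rceil$, so that $k-\kappa\to\infty$. Choose constants $1<b<b'<d_1<d$ with $d_1\ge d'$ and $b^\kappa\ge(\log h)^{1+\varepsilon/4}$. Choose $\delta>0$ with $(1-\delta)d_1>b'$.

Write $G$ as a union of independent random graphs $G_1,\dots,G_4$. Here $G_1$ has arc probability $d_1/h$, and the others have arc probability at least $s/h$, where $s=(d-d_1)/3$. The policy can generate $G_1$ by randomly thinning the arcs it sees.

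*Phase 1.* Maintain a tree rooted at the tail, initially the breadth-first tree of depth $\kappa$ in $G_1$. Let $Z_j(v)$ count the nodes $j$ levels below $v$, and put
$$\Psi(v)=\frac{\sum_{j<\kappa}b^{\kappa-j}Z_j(v)}{Z_\kappa(v)},$$
with $\Psi(v)=\infty$ if the denominator is zero.

In each round, the nodes at depth $\kappa$ in turn adopt all their $G_1$-out-neighbors that have never been in the tree. The chain then moves to a child of minimum $\Psi$ and keeps that child's subtree. Let $S$ be the set of nodes that have ever been in the tree. The phase ends successfully as soon as $|S|\ge\delta h$, even in the middle of a round.

A minimum of ratios is at most the sum of the numerators divided by the sum of the denominators. So after a full extension below $v$,
$$\min_{w\text{ child of }v}\Psi(w)\le\frac{\sum_{j<\kappa}b^{\kappa-j}Z_{j+1}(v)}{Z_{\kappa+1}(v)}\le\frac{bZ_\kappa(v)}{Z_{\kappa+1}(v)}\bigl(\Psi(v)+1\bigr).\tag{11}$$

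Suppose $\Psi(v)\le\log\log h$. Then $Z_\kappa(v)\ge b^\kappa/\log\log h$, so $Z_\kappa(v)/\log h\to\infty$. The arcs leaving depth $\kappa$ have not been used in any earlier decision. By the Chernoff bound, with conditional probability $1-o(1/h)$, either the phase ends or $Z_{\kappa+1}(v)\ge b'Z_\kappa(v)$. In the second case, (11) shows that the next tail also has $\Psi\le\log\log h$.

With probability $1-o(1)$, the initial tree has polylogarithmic size and can be coupled to a branching process with $\mathrm{Poisson}(d_1)$ offspring. In that process, $Z_j/d_1^j$ has a positive limit almost surely on survival (Kesten and Stigum 1966). The numerator of $\Psi$ has mean $O(d_1^\kappa)$. So with probability $1-o(1)$, either $Z_\kappa=0$ or the initial value of $\Psi$ is at most $\log\log h$.

In the first case, every chain in $G_1$ has length $o(h)$, so we may ignore it. In the second case, Phase 1 succeeds with probability $1-o(1)$. It matches only $o(h)$ nodes, since each full round adds at least $\log h$ nodes to $S$. At its end, the tree has a subtree $T$ with $\lceil\log h\rceil$ nodes that is rooted at the tail. All nodes of $T$ are screened.

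*Phase 2.* The policy follows a longest continuation in the revealed graph. To bound its length, condition on $G_1$, and let $P$ be a longest chain in $G_1$. We cut $P$ into segments and rejoin them with independent arcs. This is a known device; see, for example, Bai et al. (2027, Section 6).

Fix a small rational $\eta>0$ and a large constant $K$ such that $\eta K$ is an integer. Cut $P$ into consecutive segments of $K$ nodes, discarding any remainder. Call a segment *usable* if:

- it and the preceding segment avoid $T$ and the chain built in Phase 1; and
- the preceding segment receives a $G_2$-arc from $S$.

Every node of a usable segment was at some time within $\kappa+1+2K\le k-1$ arcs of the tail, through unmatched nodes. It has therefore been screened. The first condition excludes $o(h)$ nodes of $P$. The second fails for a given segment with probability at most $e^{-s\delta K/2}$, which is at most $\eta$ for large $K$.

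Form a digraph on the usable segments. Join one segment to another if $G_3$ has an arc from the last $\eta K$ nodes of the first to the first $\eta K$ nodes of the second. This digraph fails to be $\lceil\eta h/K\rceil$-joined with probability at most $4^{h/K}e^{-s\eta^4h}$, which is $o(1)$ for large $K$.

Lemma 6 now gives a revealed path $P'$ that covers all but $4\eta h+2K$ nodes of the usable segments. If $P'$ has at least $\eta h$ nodes, then $G_4$ has an arc from $T$ to one of its first $\lceil\eta h\rceil$ nodes, except with probability at most $h^{-s\eta}$. The chain can descend through $T$, take this arc, and follow $P'$.

The expected number matched is therefore at least $\mathrm{OPT}(h,d_1)-6\eta h-o(h)$. The policy does not depend on $\eta$ or $K$, and $\mathrm{OPT}(h,d_1)\ge\mathrm{OPT}(h,d')$. Letting $\eta\to0$ completes the proof. □

## 7. Directions for Future Work

Theorem 1 holds uniformly in the pool size, but it is asymptotic in $p$. We have not estimated how small $p$ must be, and we make no numerical claim for fielded exchanges. Simulating the guarded walk at realistic compatibility rates would show how much of the gain appears there.

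Three extensions remain open. First, with a constant reneging probability or a constant share of low-sensitization pairs, dead ends need not be rare to be tolerable, and the value of lookahead requires a different analysis. Second, in a dynamic pool with one NDD, we conjecture that a version of the guarded walk has mean waiting time $O(p^{-1}(\log(1/p))^{1/k})$. Third, our model limits the depth of screening but not its volume. A joint bound on depth and on the number of compatibility tests would indicate how an exchange should spend a fixed testing budget.
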